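# Untying Is Not Enough: Bad Local Minima of Single-Layer Transformers Between the Bigram and the Unigram

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chains offer a setting in which the loss landscape of a transformer can be analyzed exactly. For binary chains with switching probabilities $p,q$, Makkuva et al. (2025) proved that a weight-tied single-layer transformer has a bad local minimum at the unigram when $p+q>1$, and that untying the weights turns this point into a saddle. We show that bad local minima require neither weight tying nor $p+q>1$. For every binary chain that is not i.i.d. and every sufficiently large sequence length $N$, both the tied and the untied model have local minima at $\Omega(N)$ equally spaced loss values strictly between the bigram and the unigram loss. These minima realize exponentially many predictors, their largest optimality gap does not vanish as $N$ grows, and they trap gradient flow from open sets of initializations. They exist whenever the head dimension is at least $d-2$ and the feed-forward width is at least $d+2$, where $d\ge2$ is the embedding dimension. This includes the standard proportions at every scale. Conversely, if $d$ is large compared with the other dimensions, every untied local minimum is global, and every tied one predicts the bigram or the unigram.

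## 1 Introduction

A first-order Markov chain is among the simplest sources on which a transformer can be trained. The optimal predictor, the bigram, depends on the current symbol only, and the skip connections alone can deliver that symbol to the output. Any obstacle to learning it is therefore one of optimization.

Makkuva et al. (2025) found such an obstacle. If the embedding and output weights are tied and the switching probabilities satisfy $p+q>1$, the loss has a local minimum that ignores the input and predicts the unigram. Without tying the same point is a saddle, and in their experiments untied models reach the bigram. In a two-parameter reduction of the tied model, Makkuva et al. (2024) showed that every critical point has either the unigram or the bigram loss. These results suggest that the unigram is the only trap and that tying is its cause. However, they examine either particular points or a low-dimensional slice of the parameter space. This leads to our question: *is every local minimum of the full untied transformer global?*

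The answer is no for the standard architecture, and yes when the residual stream is sufficiently wide. Our contributions are as follows.

- We show that weight tying has no effect on local minimality away from the zero embedding (Lemma 1).
- For all $p+q\ne1$, with or without tying, we construct bad local minima at $\Omega(N)$ loss values between the bigram and the unigram (Thm. 1). Gradient flow from any Gaussian initialization is trapped with positive probability (Cor. 1).
- We determine the predictors of all local minima when the embedding dimension is large (Thm. 2). Together with Thm. 1, this shows that widening the feed-forward layer *creates* bad local minima.

**Notation.** Vectors and matrices are bold, $[k]=\{1,\dots,k\}$, and $\sigma$ is the sigmoid. We abbreviate $\mathbb E[\,\cdot\mid x_n=x]$ to $\mathbb E_{n,x}$. The *height* of a vector in $\mathbb R^2$ is its second coordinate. Local minima need not be strict, and a local minimum is *bad* if it is not global. Positive constants $c,C$ may change from line to line.

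## 2 Background

We use the model and the data of Makkuva et al. (2025) without modification.

### 2.1 Transformers

On input $x_1,\dots,x_N\in\{0,1\}$, the single-layer transformer computes

$$
\begin{aligned}
\mathbf x_n&=x_n\mathbf e+\mathbf p_n\in\mathbb R^d, &&\text{(Embedding)}\\
\mathbf y_n&=\mathbf x_n+\mathbf V\bar{\mathbf x}_n,\qquad \bar{\mathbf x}_n=\textstyle\sum_{i\le n}\mathrm{att}_{n,i}\,\mathbf x_i, &&\text{(Attention)}\\
\mathbf z_n&=\mathbf y_n+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf y_n), &&\text{(FF)}\\
\mathrm{logit}_n&=\langle\mathbf a,\mathbf z_n\rangle+b, &&\text{(Linear)}
\end{aligned}
$$

and predicts $x_{n+1}=1$ with probability $\sigma(\mathrm{logit}_n)$. The weights $\mathrm{att}_{n,i}$ are the softmax over $i\le n$ of the scores $\mathbf x_n^\top\mathbf K\mathbf x_i$. Here $\mathbf K=\mathbf W_Q^\top\mathbf W_K/\sqrt d$ and $\mathbf V=\mathbf W_O\mathbf W_V$, with $\mathbf W_Q,\mathbf W_K,\mathbf W_V,\mathbf W_O^\top\in\mathbb R^{m\times d}$ and $\mathbf W_1,\mathbf W_2^\top\in\mathbb R^{r\times d}$. We call $m\geq1$ the head dimension and $r$ the feed-forward width. The standard choice is $m=d$ and $r=4d$.

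All parameters are trainable, including the positional encodings $\mathbf p_n$, and $\boldsymbol\theta$ denotes their list. The model is *tied* if $\mathbf a=\mathbf e$ is imposed, and *untied* otherwise. The loss $L(\boldsymbol\theta)$ is the expected next-token cross-entropy, averaged over $n\in[N]$.

### 2.2 Markov chains

The input is a stationary Markov chain that moves from $0$ to $1$ with probability $p\in(0,1)$ and from $1$ to $0$ with probability $q\in(0,1)$. Its marginal is $\boldsymbol\pi=(q,p)/(p+q)$. The true logit given $x_n=x$ is $\ell_x$, where

$$\ell_0=\log\frac p{1-p},\qquad \ell_1=\log\frac{1-q}q,\qquad \Delta\triangleq\ell_1-\ell_0 .$$

We assume throughout that $p+q\ne1$. Equivalently, $\Delta\neq0$ and the chain is not i.i.d. The bigram attains the minimal loss $L_\star=H(x_{n+1}\mid x_n)$, and the unigram has loss $H(\boldsymbol\pi)>L_\star$.

## 3 Framework: Normalized Outputs and Changes of Basis

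Two reductions let us treat all chains, and both models, at once.

**Data.** Define the normalized output $\mathrm{out}_n=(\mathrm{logit}_n-\ell_0)/\Delta$ and the functions

$$\phi_x(u)=\pi_x\,D_{\rm KL}\big(\mathrm{Ber}(\sigma(\ell_x))\,\big\|\,\mathrm{Ber}(\sigma(\ell_0+\Delta u))\big),\qquad x\in\{0,1\}.$$

By the Markov property,

$$N\big(L(\boldsymbol\theta)-L_\star\big)=\sum_{n\in[N]}\ \sum_{x\in\{0,1\}}\mathbb E_{n,x}\,\phi_x(\mathrm{out}_n).\tag{1}$$

Each $\phi_x$ is smooth, satisfies $\phi_x''>0$, and attains its minimum value $0$ at $u=x$. The sign of $p+q-1$ plays no role in these properties.

**Model.** An invertible matrix $\mathbf T$ acts on the untied parameters as a change of basis. It multiplies $\mathbf e,\mathbf p_n,\mathbf W_O,\mathbf W_2$ on the left by $\mathbf T$, multiplies $\mathbf W_Q,\mathbf W_K,\mathbf W_V,\mathbf W_1$ on the right by $\mathbf T^{-1}$, and sends $\mathbf a$ to $\mathbf T^{-\top}\mathbf a$. This action preserves the logits and hence local minimality.

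**Lemma 1 (Tying as a choice of basis).** *A tied local minimum with $\mathbf e\ne0$ is also an untied local minimum. Conversely, every untied local minimum with $\langle\mathbf a,\mathbf e\rangle>0$ has the same predictor as some tied local minimum.*

*Proof.* If $\langle\mathbf a,\mathbf e\rangle>0$, the matrix
$$\mathbf I-\frac{\mathbf e\mathbf e^\top}{\|\mathbf e\|^2}+\frac{\mathbf a\mathbf a^\top}{\langle\mathbf a,\mathbf e\rangle},$$
familiar from the BFGS update, is positive definite and maps $\mathbf e$ to $\mathbf a$. Its positive square root $\mathbf T$ satisfies $\mathbf T\mathbf e=\mathbf T^{-\top}\mathbf a$, so it produces a tied parameter. This proves the second claim. Moreover, $\mathbf T$ is continuous in $(\mathbf a,\mathbf e)$ and equals $\mathbf I$ when $\mathbf a=\mathbf e$. Every untied parameter close to a tied one with $\mathbf e\neq0$ therefore has the same loss as a nearby tied parameter, which proves the first claim. ∎

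## 4 Single-Layer Transformers: Local Minima Beyond the Unigram

### 4.1 Wide feed-forward layers: bad local minima

Our main result removes both the tying and the condition $p+q>1$ from the existence of bad local minima.

**Theorem 1 (Bad local minima, tied or untied).** *Let $p+q\ne1$. There are integers $B$ and $N_0\ge 2B$ and a number $\Gamma>0$, depending only on $(p,q)$, with the following property. Suppose that*
$$d\ge2,\qquad m\ge d-2,\qquad r\ge d+2,\qquad N\ge N_0 .$$
*Then for every integer $1\le t\le N/(2B)$, the tied and the untied model each have a parameter $\boldsymbol\theta_t$ such that*

1. *$\boldsymbol\theta_t$ is a local minimum of $L$;*
2. *$L(\boldsymbol\theta_t)=L_\star+t\Gamma/N<H(\boldsymbol\pi)$.*

*In addition,*

3. *each $\mathrm{logit}_n$ depends on the input only through $x_n$, and at $t$ or more positions this dependence has the opposite sign to that of the true logit;*
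4. *local minima satisfying 1–3 realize at least $2^t$ different predictors.*

**Remark 1.** The hypotheses hold for $m=d$, $r=4d$ and all $d\ge2$, and they continue to hold however much $m$ and $r$ are increased. The largest $t$ gives an optimality gap of at least $\Gamma/(4B)$, independently of $N,d,m,r$. As $N\to\infty$, the values of local minima become dense in $[L_\star,L_\star+\Gamma/(2B)]$.

*Proof sketch.* Suppose first that $d=2$ and that there is no attention. Position $n$ then presents two points, $\mathbf p_n$ and $\mathbf p_n+\mathbf e$, to a piecewise linear function $g$. Ideally $g$ takes the values $0$ and $1$ there. We use four neurons to make $g$ a zigzag with five slopes in the direction $\mathbf e$.

Some positions, which we call *springs*, have both points in one linear piece and pull its slope toward $1$. Other positions, the *chords*, have their points on different pieces, with at least one point on a kink. They are fitted almost exactly, and flattening the zigzag would spoil their fit. With suitable multiplicities these forces reach a stable balance on a block of $B$ positions, which we repeat $t$ times. The other positions are fitted exactly.

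Attention and the remaining $d-2$ dimensions offer many further directions of escape. We choose attention weights that depend slightly on the input, and a value matrix that vanishes on the plane of the construction. An attempt to use the new directions then pushes points off the kinks, either directly or by making them depend on the random past. This has a first-order cost that exceeds the gain. The full proof is in Apps. A and B. ∎

The loss is not differentiable at these minima, so the appropriate dynamics is the subgradient flow $\dot{\boldsymbol\theta}\in-\partial L(\boldsymbol\theta)$, where $\partial$ is the Clarke subdifferential.

**Corollary 1 (Gradient flow can be trapped).** *In the setting of Thm. 1, every subgradient trajectory that starts sufficiently close to $\boldsymbol\theta_t$ has loss at least $L_\star+t\Gamma/N$ at all times. Hence, under any nondegenerate Gaussian initialization, the excess loss stays at least $\Gamma/(4B)$ forever with positive probability.*

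The proof is in App. D. We give no lower bound on this probability, and the corollary is consistent with the successful untied runs of Makkuva et al. (2025). It does rule out convergence to the bigram from almost every initialization.

### 4.2 Wide residual streams: only the bigram and the unigram

The next result shows that Thm. 1 needs a hypothesis on the dimensions. It also identifies a regime in which untying does remove all bad local minima.

**Theorem 2 (All local minima).** *Suppose that $d>\min\{r+3m,\ 2r+4N+4\}$. Then*

1. *every local minimum of the untied model is global;*
2. *every local minimum of the tied model either is global, or has $\mathbf e=0$ and predicts the unigram.*

*Proof sketch.* The hypothesis provides a direction in which $\mathbf e$ can move without affecting the attention scores or the ReLU inputs to first order. Through this direction a multiple of $x_n$ can be added to the logits, and the true logit is affine in $x_n$. The full proof is in App. C. ∎

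**Key insights.** Take $m=d$ and $N\ge N_0$. By Thms. 1 and 2, the least feed-forward width at which the untied model has a bad local minimum lies between $d/2-2N-2$ and $d+2$. For fixed $N$ and growing $d$, this determines it up to a factor $2+o(1)$. There are thus two separate sources of bad minima. Tying creates them at $\mathbf e=0$, and by Lemma 1 only there. The interaction of learned positional encodings with a wide ReLU layer creates them regardless of tying.

## 5 Related Work

The closest work is that of Makkuva et al. (2025), who introduced this setting and proved the unigram minimum and saddle theorems. Makkuva et al. (2024) analyze gradient flow in low-dimensional reductions of the tied model, where they also find unigram minima for $p+q<1$. Soltan Mohammadi (2026) extends the original theorems to second-order chains and attention-only models. Our minima differ from unigram minima in that they use the input and survive untying. Choi et al. (2026) prove training guarantees for tied and untied embedding models with a one-token context and no attention.

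For residual networks, Shamir (2018) and Kawaguchi and Bengio (2019) show that the local minima of a single block are no worse than the best linear predictor on the block's input. This does not conflict with Thm. 1, because in our construction $x_n$ is not an affine function of $\mathbf y_n$ common to all positions. Yun et al. (2019b) treat twice-differentiable critical points of deep residual networks whose inner weights leave some direction unread. Thm. 2 adapts their idea to the transformer and covers nondifferentiable minima too.

Bad local minima of ReLU networks with *fixed* inputs are well known (Safran and Shamir, 2018; Yun et al., 2019a), and Laurent and von Brecht (2018) emphasize the role of nondifferentiable points. Here the inputs of the ReLU layer are themselves trainable, and the untied model can fit the target with no ReLU at all. The main task is therefore to hold those inputs in place. Our proof also uses neuron splitting (Fukumizu and Amari, 2000) and the classical penalty method (Fiacco and McCormick, 1968).

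## 6 Conclusion and Open Questions

On every non-i.i.d. binary Markov chain and for long enough sequences, the standard single-layer transformer has many bad local minima other than the unigram, and untying does not remove them. They disappear when the residual stream is wide enough.

Several questions remain. We do not know the exact width threshold between Thms. 1 and 2, or whether the values of local minima become dense in all of $[L_\star,H(\boldsymbol\pi)]$. We have not estimated $B$, $N_0$ and $\Gamma$. Finally, the construction relies on ReLU kinks, so smooth activations, layer normalization and deeper models require further work.

---

# Appendix

**Organization.** App. A constructs a bad local minimum of a planar model without attention. App. B lifts it to the transformer and proves Thm. 1. Apps. C and D prove Thm. 2 and Cor. 1.

## A The Planar Block

A *planar network* is a function on $\mathbb R^2$ of the form

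$$g(\mathbf y)=\beta+\langle\boldsymbol\alpha,\mathbf y\rangle+\sum_{j=1}^4\varepsilon_j\,|\langle\mathbf v_j,\mathbf y\rangle|,\qquad \varepsilon_j=(-1)^{j+1}.$$

Two networks are close if their parameters are close. *Line $j$* is the set $\{\mathbf y:\langle\mathbf v_j,\mathbf y\rangle=0\}$. Given $g$ and $\mathbf e\in\mathbb R^2$, the *cost* of a position $\mathbf p\in\mathbb R^2$ is

$$J(\mathbf p)=\phi_0(g(\mathbf p))+\phi_1(g(\mathbf p+\mathbf e)).$$

**Proposition 1.** *Let $\mathbf e^\circ=(1,0)$. There are a planar network $g^\circ$, with four distinct non-horizontal lines, and positions $\mathbf p^\circ_1,\dots,\mathbf p^\circ_B$, of nonzero heights and total cost $\Gamma>0$, with the following properties. Call $(n,x,j)$ a* contact *if $\mathbf p_n^\circ+x\mathbf e^\circ$ lies on line $j$ of $g^\circ$.*

- **(P1)** *For all $(g,\mathbf e,\mathbf p_1,\dots,\mathbf p_B)$ close to this configuration,*
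$$\sum_{n\in[B]}J(\mathbf p_n)\ \ge\ \Gamma+c\sum_{\text{contacts }(n,x,j)}|\langle\mathbf v_j,\mathbf p_n+x\mathbf e\rangle| .$$
- **(P2)** *At every contact, $\varepsilon_j\,\phi_x'\big(g^\circ(\mathbf p_n^\circ+x\mathbf e^\circ)\big)>0$.*
- **(P3)** *Line 2 has a contact. Line 3 has contacts $(n,0,3)$ and $(n',0,3)$ whose heights have opposite signs.*
- **(P4)** *There are two* idle *positions $\mathbf p^+,\mathbf p^-\in\mathbb R^2$, not in the block, that have different heights and cost zero.*
- **(P5)** *For each sign, some position of the block has both its points in an open cone on which $g^\circ$ is affine, with slope of that sign in the direction $\mathbf e^\circ$.*

The rest of this appendix proves the proposition. Until the last step we fix $\mathbf e=(1,0)$.

### A.1 Coordinates

Let $\tau_0<\tau_1<\dots<\tau_5$, with $\tau_1=-\frac12$ and $\tau_4=\frac12$. The *chord* $[i,j]$ is the position $\mathbf p=(\tau_i,1)/(\tau_j-\tau_i)$, for which $\mathbf p+\mathbf e=(\tau_j,1)/(\tau_j-\tau_i)$. We use the three chords $[0,2]$, $[1,4]$ and $[3,5]$. Put
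$$\lambda=\tau_2-\tau_0,\qquad\lambda'=\tau_5-\tau_3,\qquad(\lambda_0,\dots,\lambda_5)=(\lambda,1,\lambda,\lambda',1,\lambda').$$

We describe networks by $\mathbf u=(u_0,\dots,u_5)$ and $\boldsymbol\zeta=(\beta,\tau_0,\tau_2,\tau_3,\tau_5)$. For $j\in[5]$, let $g_j(\mathbf y)=S_jy_1+o_jy_2$ be the linear form with $g_j(\tau_i,1)=\lambda_i(u_i-\beta)$ for $i=j-1,j$. Set

$$g(\mathbf y)=\beta+\tfrac12(g_1+g_5)(\mathbf y)+\tfrac12\sum_{j=1}^4(S_{j+1}-S_j)\,|y_1-\tau_jy_2| .\tag{2}$$

Let $\mathcal C_j$ be the open cone on which $y_1>\tau_iy_2$ for $1\le i<j$ and $y_1<\tau_iy_2$ for $j\le i\le4$. Since $g_{j+1}-g_j=(S_{j+1}-S_j)(y_1-\tau_jy_2)$, we have

$$g=\beta+g_j\ \text{ on }\mathcal C_j,\qquad g=\beta+g_1+g_5-g_j\ \text{ on }-\mathcal C_j.\tag{3}$$

In particular, $g$ takes the values $u_i$ and $u_j$ at the two points of the chord $[i,j]$. The three chords are fitted exactly when $\mathbf u$ equals $\mathbf u^*=(0,0,1,0,1,1)$, and their total cost is $\Phi(\mathbf u)=\sum_i\phi_{u_i^*}(u_i)$.

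A position with both points in $\mathcal C_j$ costs at least $\psi(S_j)$, where
$$\psi(S)=\min_u\{\phi_0(u)+\phi_1(u+S)\}.$$
By the implicit function theorem, $\psi$ is smooth and $\psi''=\phi_0''\phi_1''/(\phi_0''+\phi_1'')>0$. Its minimum is $\psi(1)=0$.

### A.2 A stable balance under exact fit

Set $\mathbf u=\mathbf u^*$ and $P_j=(-1)^j(S_j-1)$. With
$$s=\tau_2-\tau_1,\quad s'=\tau_4-\tau_3,\quad U=(1-\beta)\lambda+\beta-s,\quad U'=\beta\lambda'+1-\beta-s',$$
the definition of the slopes gives

$$(P_1,\dots,P_5)=\Big(\frac U{\lambda-s},\ \frac Us,\ \frac{U+U'}{1-s-s'},\ \frac{U'}{s'},\ \frac{U'}{\lambda'-s'}\Big).\tag{4}$$

Put $Q=(1-s)/U$ and $\xi=s/(1-s)$, and define $Q',\xi'$ likewise. Where $0<\beta<1$ and $U,U'>0$, the variables $\beta$ and $\boldsymbol\chi=(\log Q,\log Q',\log\xi,\log\xi')$ are smooth coordinates for $\boldsymbol\zeta$. In these coordinates,

$$
\begin{gathered}
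P_1=\frac{1-\beta}{1-\beta Q},\qquad P_5=\frac{\beta}{1-(1-\beta)Q'},\qquad P_2=\frac1{Q\xi},\qquad P_4=\frac1{Q'\xi'},\\
P_3=\frac{(1+\xi')/Q+(1+\xi)/Q'}{1-\xi\xi'}.
\end{gathered}\tag{5}
$$

For small $\delta>0$, let $\boldsymbol\zeta^*$ be the point $\beta=\xi=\xi'=\frac12$, $Q=Q'=\delta$, and let $g^*$ be the network at $(\mathbf u^*,\boldsymbol\zeta^*)$. At this point $\tau_3=-\tau_2=\frac16$, $\lambda=\lambda'=\frac{4-\delta}{3\delta}$, $U=U'$, and

$$
\begin{gathered}
S_1=S_5=\frac{1-\delta}{2-\delta},\qquad S_2=S_4=1+\frac2\delta,\qquad S_3=1-\frac4\delta,\\
o_5=-o_1=\frac{1-S_5}2,\qquad o_2=-o_4=\frac1\delta,\qquad o_3=0 .
\end{gathered}\tag{6}
$$

The sign of $S_{j+1}-S_j$ is $\varepsilon_j$, so (2) is a planar network near this point. Put $\eta=\delta/(2-\delta)$ and $(\gamma_1,\dots,\gamma_5)=(1,\frac\eta2,\eta,\frac\eta2,1)$. Define positive constants $\omega_j$ and a function $F$ by

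$$\omega_j=\frac{\gamma_j}{P_j\,|\psi'(S_j)|}\bigg|_{(\mathbf u^*,\boldsymbol\zeta^*)},\qquad F(\mathbf u,\boldsymbol\zeta)=\sum_{j=1}^5\omega_j\,\psi(S_j).$$

**Lemma 2.** *For sufficiently small $\delta$, the point $\boldsymbol\zeta^*$ is a strict local minimum of $F(\mathbf u^*,\cdot)$.*

*Proof.* At $\boldsymbol\zeta^*$, in the coordinates $(\beta,\boldsymbol\chi)$,

$$\nabla F=\sum_j\gamma_j\nabla\log P_j,\qquad \nabla^2F=\sum_j\gamma_j\frac{\nabla^2P_j}{P_j}+\sum_j\omega_j\psi''(S_j)\,\nabla P_j\nabla P_j^\top .$$

By (5), the contributions of $P_1$ and $P_5$ to $\partial_\beta F$ cancel. The derivative in $\log Q$ is $\eta-\gamma_2-\gamma_3/2=0$, and the derivative in $\log\xi$ is $-\gamma_2+\gamma_3(\frac16+\frac13)=0$. The primed variables are symmetric. Hence $\nabla F=0$.

We estimate the Hessian as $\delta\to0$. Only $P_1$ and $P_5$ depend on $\beta$. They equal $1-\beta+O(\delta)$ and $\beta+O(\delta)$, where the errors are also $O(\delta)$ after one or two differentiations in $(\beta,\boldsymbol\chi)$. Moreover $\omega_1=\omega_5\to2/|\psi'(\frac12)|$. Therefore

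$$\partial_\beta^2F\to\frac{4\psi''(1/2)}{|\psi'(1/2)|}>0,\qquad \partial_\beta\nabla_{\boldsymbol\chi}F=O(\delta).$$

Expanding the geometric series in (5) writes each $P_j$, for fixed $\beta$, as a positive combination of exponentials of linear forms in $\boldsymbol\chi$. Thus $\nabla^2_{\boldsymbol\chi}P_j\succeq0$. The expansion of $P_3$ contains the terms $1/Q$, $1/Q'$, $\xi'/Q$ and $\xi/Q'$. Their exponents are linearly independent, and each term is at least $P_3/8$ at $\boldsymbol\zeta^*$. It follows that
$$\nabla^2_{\boldsymbol\chi}F\succeq\gamma_3\nabla^2_{\boldsymbol\chi}P_3/P_3\succeq c\delta\,\mathbf I$$
with $c$ independent of $\delta$. The Schur complement of this block is $\partial_\beta^2F-O(\delta)>0$, so the Hessian is positive definite. ∎

### A.3 The other positions

We need three more kinds of position. Each exists for $g^*$ when $\delta$ is small, and persists for all networks (2) close to $g^*$.

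**Springs.** Each form $g_j$ takes both signs on $\mathcal C_j$. For $j=2,3,4$, this is because the values $\lambda_i(u_i^*-\frac12)$, $1\le i\le4$, alternate in sign. The cone $\mathcal C_5$ is spanned by $(\frac12,1)$ and $(\frac12,-1)$, where $g_5$ equals $\frac12$ and $S_5-\frac12<0$. The case $j=1$ is its mirror image.

So $g_j$ vanishes on a ray inside $\mathcal C_j$, and this ray is not horizontal because $S_j\ne0$. Take any $\mathbf p$ for which $\beta+g_j(\mathbf p)$ is the minimizer defining $\psi(S_j)$, and translate it far along the ray. We obtain a position of nonzero height, with both points in $\mathcal C_j$ and with cost exactly $\psi(S_j)$. We call it a *spring of type $j$*.

**The anchor.** Consider $\mathbf p=-h(\tau_3,1)$ with $h>0$, which lies on the lower ray of line 3. If $\mathbf p+\mathbf e\in\mathcal C_5$, then by (3) its cost is

$$\phi_0(\beta-hA_0)+\phi_1(\beta+S_5-hA_1),\tag{7}$$

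where $A_0=(g_1+g_5-g_3)(\tau_3,1)$ and $A_1=g_5(\tau_3,1)$. For $g^*$, the condition $\mathbf p+\mathbf e\in\mathcal C_5$ reads $h<\frac32$. As $\delta\to0$,
$$A_0=(2S_5-S_3)/6\to\infty,\qquad A_1=S_5/6+o_5\to\tfrac13 .$$

Let $\Psi(g)$ be the minimum of (7) over $h\in\mathbb R$. Since (7) is coercive with positive second derivative, $\Psi$ and the minimizer $h$ depend smoothly on $g$. Let $\rho_0,\rho_1$ be the values of $\phi_0',\phi_1'$ at the minimizer.

For $g^*$ and small $\delta$, the derivative of (7) at $0$ is negative, because $\phi_0'(\frac12)>0$ and $A_0\to\infty$. So $h>0$. As $\beta+S_5<1$, this gives $\rho_1<0$, and stationarity gives $\rho_0=|\rho_1|A_1/A_0>0$. In turn, $\rho_0>0$ means that $h<1/(2A_0)<\frac32$. The minimizer is thus a position of cost $\Psi(g)$, which we call the *anchor*.

Moving the anchor along $\mathbf e$ takes $\mathbf p$ into $-\mathcal C_3$ on the right and into $-\mathcal C_4$ on the left. For $g^*$, the right and left derivatives of its cost are therefore

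$$\rho_0(2S_5-S_3)+\rho_1S_5=6|\rho_1|o_5>0,\qquad \rho_0(2S_5-S_4)+\rho_1S_5<0.\tag{8}$$

**Idle positions.** For $g^*$, let $\mathbf p^+$ solve $g_2(\mathbf p)=-\frac12$ and $g_3(\mathbf p+\mathbf e)=\frac12$. By (6), $\mathbf p^+\to(-1,2)$ as $\delta\to0$. Hence $\mathbf p^++\mathbf e\in\mathcal C_3$, and $\mathbf p^+$ lies to the left of line 2. If $h$ is its height, then $g_2(\tau_1h,h)=-h/2<g_2(\mathbf p^+)$. Since $S_2>0$, it lies to the right of line 1. So $\mathbf p^+\in\mathcal C_2$, and its cost is zero.

Next let $\mathbf p^-=(-\frac12,-1-\eta)$. Its two points lie in $-\mathcal C_4$ and $-\mathcal C_2$, and (3) and (6) show that $g^*$ equals $0$ and $1$ there.

In both cases the gradients of $g^*$ at the two points are linearly independent. They are $(S_2,1/\delta)$ and $(S_3,0)$ for $\mathbf p^+$, and $(2S_5-S_2,\pm1/\delta)$ for $\mathbf p^-$. Every nearby network therefore has positions of cost zero close to $\mathbf p^+$ and $\mathbf p^-$.

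We now fix $\delta$ small enough for Lemma 2 and for this subsection.

### A.4 Proof of Proposition 1

**The block.** For a large integer $k$, take $k^2$ copies of each of the three chords, $\lceil k\omega_j\rceil$ springs of each type $j$, and one anchor. Their total cost is

$$R_k(\mathbf u,\boldsymbol\zeta)=k^2\Phi(\mathbf u)+\sum_j\lceil k\omega_j\rceil\psi(S_j)+\Psi(g).$$

Fix a small closed ball around $(\mathbf u^*,\boldsymbol\zeta^*)$ on which App. A.3 applies and within which $\boldsymbol\zeta^*$ is the only minimizer of $F(\mathbf u^*,\cdot)$. On this ball, $R_k/k=k\Phi+F+O(1/k)$ in the $C^1$ norm. A minimizer $(\mathbf u^k,\boldsymbol\zeta^k)$ of $R_k$ over the ball satisfies
$$k\Phi(\mathbf u^k)+F(\mathbf u^k,\boldsymbol\zeta^k)\le F(\mathbf u^*,\boldsymbol\zeta^*)+O(1/k).$$
This forces $\mathbf u^k\to\mathbf u^*$, and then $\boldsymbol\zeta^k\to\boldsymbol\zeta^*$. For large $k$ the minimizer is therefore interior.

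Let $g^\circ$ be its network and $\Gamma=R_k(\mathbf u^k,\boldsymbol\zeta^k)$. Then $\Gamma\geq\psi(S_3)>0$. The chords $[0,2]$ and $[3,5]$ and the anchor give (P3). The idle positions give (P4), and springs of types 2 and 3 give (P5).

**Property (P2).** Stationarity in $u_i$ gives $k\phi'_{u_i^*}(u_i^k)\to\mu_i\triangleq-\partial_{u_i}F(\mathbf u^*,\boldsymbol\zeta^*)$. By the definition of the slopes,
$$\mu_i=\lambda_i(f_{i+1}-f_i),\qquad f_j=\frac{\omega_j\psi'(S_j)}{\tau_j-\tau_{j-1}}\ \ (j\in[5]),\qquad f_0=f_6=0 .$$
By (4), $U\cdot(f_1,\dots,f_5)=(-1,\frac\eta2,-\frac\eta2,\frac\eta2,-1)$. Hence

$$U\cdot(\mu_0,\dots,\mu_5)=\big(-\lambda,\ 1+\tfrac\eta2,\ -\lambda\eta,\ \lambda\eta,\ -1-\tfrac\eta2,\ \lambda\big).\tag{9}$$

Thus $\varepsilon_j\mu_j>0$ for $1\le j\le4$. The only other contact is that of the anchor, where $\rho_0>0$. This proves (P2) for large $k$.

**Leaving a line has a first-order cost.** Hold $g^\circ$ fixed and move one chord. We compute the limits, as $k\to\infty$, of $k$ times the one-sided derivatives of its cost.

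For $[3,5]$ moved along $\mathbf e$, (6) and (9) show that the right and left limits are $\lambda/U$ times
$$\eta S_4+S_5=\frac3{2-\delta}>0\qquad\text{and}\qquad\eta S_3+S_5=-\frac3{2-\delta}<0 .$$
For $[0,2]$ they are $\lambda/U$ times $-(S_1+\eta S_3)>0$ and $-(S_1+\eta S_2)<0$.

For $[1,4]$, take any unit direction $\mathbf d$ and put $t_j=d_1-\tau_jd_2$. Since $g_1,g_2$ agree with $y_1$ on line 1 and $g_4,g_5$ agree with $y_1$ on line 4, the limit is $\mu_1$ times
$$\max\{g_1(\mathbf d),g_2(\mathbf d)\}-\min\{g_4(\mathbf d),g_5(\mathbf d)\}=\max\{-P_1t_1,P_2t_1\}+\max\{-P_4t_4,P_5t_4\}\ge c .$$

Fix $k$ so large that these strict inequalities, and those in (8), hold for $g^\circ$.

**Property (P1).** Consider a configuration close to the one just built. A change of basis close to the identity restores $\mathbf e=(1,0)$ and moves lines 1 and 4 to $y_1=\mp y_2/2$. It changes neither side of (P1). The network then has the form (2), for any choice of $\tau_0,\tau_5$ near their original values and the corresponding $\mathbf u$.

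For each chord or anchor $\mathbf p_n$, let $\hat{\mathbf p}_n$ be a nearby position that restores its contacts for the perturbed network. For copies of $[1,4]$ this position is unique. For the others we move along $\mathbf e$. On the segment from $\hat{\mathbf p}_n$ to $\mathbf p_n$, each of the two points stays in one closed linear piece. By the previous step and continuity, the cost grows along this segment at rate at least $c$. Therefore

$$J(\mathbf p_n)\ge J(\hat{\mathbf p}_n)+c\,\|\mathbf p_n-\hat{\mathbf p}_n\| .$$

At each contact we also have $|\langle\mathbf v_j,\mathbf p_n+x\mathbf e\rangle|\le C\|\mathbf p_n-\hat{\mathbf p}_n\|$.

It remains to show that the restored configuration costs at least $\Gamma$. Each restored copy of $[3,5]$ is that chord for some value of $\tau_5$. Choose the value belonging to the cheapest copy, and choose $\tau_0$ likewise. Each spring costs at least $\psi(S_j)$, and the restored anchor costs at least $\Psi(g)$. The total is thus at least $R_k(\mathbf u,\boldsymbol\zeta)$ for some $(\mathbf u,\boldsymbol\zeta)$ close to $(\mathbf u^k,\boldsymbol\zeta^k)$, and this is at least $\Gamma$. ∎

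## B Proof of Theorem 1

### B.1 Construction

Write $\mathbb R^d=\mathbb R^2\oplus\mathbb R^{d-2}$ and $\mathbf y=(\mathbf y^\parallel,\mathbf y^\perp)$. We place $\mathbf e^\circ$ and all positional encodings in $\mathbb R^2$.

**Positions.** The last $tB$ positions are *active*. They form $t$ copies of the block of Prop. 1, ordered so that $N-1$ and $N$ are the two positions on line 3 given by (P3). The first $N-tB\ge N/2$ positions are idle and follow the pattern $\mathbf p^+,\mathbf p^+,\mathbf p^-,\mathbf p^-,\dots$. Let $h_n$ be the height of $\mathbf p_n^\circ$.

**Attention.** Let $\mathbf V^\circ=\mathbf 0\oplus\mathbf I_{d-2}$. Let $\mathbf K^\circ$ have entry $1/N$ in row 2, column 1, and zeros elsewhere. Both matrices have rank at most $m$, so they can be realized. The scores are $h_n\kappa_i/N$, where $\kappa_i=x_i+(\mathbf p^\circ_i)_1$.

**Feed-forward and linear layers.** Let $\mathcal J=[r]\setminus\{1,2,4\}$. Since $|\mathcal J|\ge d-1$, there are vectors $(\mathbf b_k)_{k\in\mathcal J}$ that span $\mathbb R^{d-2}$ and sum to zero. Consider outputs of the form

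$$\mathrm{out}_n=\beta+\langle\boldsymbol\alpha,\mathbf y_n\rangle+\sum_{k=1}^r\varepsilon_k|\langle\mathbf w_k,\mathbf y_n\rangle|,\qquad\text{with }\varepsilon_k=1\text{ for }k\in\mathcal J.\tag{10}$$

Take $\beta^\circ$ and $\boldsymbol\alpha^\circ$ from $g^\circ$, and set
$$\mathbf w_k^\circ=(\mathbf v_k^\circ,0)\quad(k=1,2,4),\qquad \mathbf w_k^\circ=(\mathbf v_3^\circ/|\mathcal J|,\ \mathbf b_k)\quad(k\in\mathcal J).$$

By (P5), $g^\circ$ has a linear piece whose slope $S$ has the sign of $\Delta$. Flipping the signs of some $\mathbf v_j^\circ$ if needed, we may assume that all four forms $\langle\mathbf v_j^\circ,\cdot\rangle$ are negative on this piece. Let $\mathbf W_1$ have rows $\mathbf w_k^\circ$, and put
$$\mathbf a=\Delta\Big(\boldsymbol\alpha^\circ-\sum_k\varepsilon_k\mathbf w_k^\circ\Big),\qquad b=\ell_0+\Delta\beta^\circ .$$
Then $\langle\mathbf a,\mathbf e^\circ\rangle=\Delta S>0$. In particular $\mathbf a\ne0$, so we can choose $\mathbf W_2$ with $\mathbf W_2^\top\mathbf a=(2\Delta\varepsilon_k)_k$. The identity $|s|=2\,\mathrm{ReLU}(s)-s$ shows that these weights realize (10).

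Call the resulting untied parameter $\boldsymbol\theta^\circ$. It has $\mathbf y_n=\mathbf x_n$ and $\mathrm{out}_n=g^\circ(\mathbf p_n^\circ+x_n\mathbf e^\circ)$. By (1), $L(\boldsymbol\theta^\circ)=L_\star+t\Gamma/N$.

**Nearby parameters.** Let $\boldsymbol\theta$ be close to $\boldsymbol\theta^\circ$. The entries of $\mathbf W_2^\top\mathbf a$ keep their signs. Absorbing their magnitudes into the $\mathbf w_k$, we again obtain (10), with nearby coefficients.

Let $\boldsymbol\Pi$ be the spectral projection of $\mathbf V$ for its eigenvalues near $1$. The change of basis $\mathbf T=\mathbf V^\circ\boldsymbol\Pi+(\mathbf I-\mathbf V^\circ)(\mathbf I-\boldsymbol\Pi)$ tends to $\mathbf I$ as $\boldsymbol\theta\to\boldsymbol\theta^\circ$ and satisfies $\mathbf T\boldsymbol\Pi\mathbf T^{-1}=\mathbf V^\circ$. We may therefore assume that $\mathbf V=\mathbf A\oplus\mathbf D$, with $\mathbf A$ close to $\mathbf 0$ and $\mathbf D$ close to $\mathbf I$. Then

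$$\mathbf y_n^\parallel=\mathbf x_n^\parallel+\mathbf A\bar{\mathbf x}_n^\parallel,\qquad \mathbf y_n^\perp=\mathbf x_n^\perp+\mathbf D\bar{\mathbf x}_n^\perp .\tag{11}$$

Put $\bar{\mathbf w}=\sum_{k\in\mathcal J}\mathbf w_k$. Let $g$ be the planar network with bias $\beta$, linear part $\boldsymbol\alpha^\parallel$, and $(\mathbf v_1,\dots,\mathbf v_4)=(\mathbf w_1^\parallel,\mathbf w_2^\parallel,\bar{\mathbf w}^\parallel,\mathbf w_4^\parallel)$. It is close to $g^\circ$.

### B.2 Attention within the plane does not help

In this subsection $c$ and $C$ depend only on $(p,q)$, and $N\geq N_0(p,q)$. The neighborhood of $\boldsymbol\theta^\circ$ may depend on all the dimensions.

Let $\mathbf d_n=\mathbb E_{n,1}\bar{\mathbf x}_n^\parallel-\mathbb E_{n,0}\bar{\mathbf x}_n^\parallel$, and define the norm $\|\mathbf w\|_*=|w_1|+|w_2|/N$ on $\mathbb R^2$. The next lemma says that the attention output fluctuates much more than its mean depends on $x_n$.

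**Lemma 3.** *For $\boldsymbol\theta$ near $\boldsymbol\theta^\circ$, every active $n$, every $x\in\{0,1\}$ and every $\mathbf w\in\mathbb R^2$,*
$$|\langle\mathbf w,\mathbf d_n\rangle|\le\frac{C\|\mathbf w\|_*}N,\qquad \mathbb E_{n,x}\big|\langle\mathbf w,\bar{\mathbf x}_n^\parallel-\mathbb E_{n,x}\bar{\mathbf x}_n^\parallel\rangle\big|\ge\frac{c\|\mathbf w\|_*}{\sqrt N}.$$

*Proof.* By homogeneity, take $\mathbf w=(s,Ns')$ with $|s|+|s'|=1$. By continuity and compactness it suffices to treat $\boldsymbol\theta=\boldsymbol\theta^\circ$, at the price of a factor 2 in the constants.

Let $\bar h_n$ and $\bar\kappa_n$ be the uniform averages over $i\le n$. All $h_i$ and $\kappa_i$ are bounded, so
$$\mathrm{att}_{n,i}=\frac1n\Big(1+\frac{h_n}N(\kappa_i-\bar\kappa_n)+O(N^{-2})\Big).$$
Since $\mathbf x_i^\parallel=(\kappa_i,h_i)$, it follows that, uniformly over inputs,

$$\langle\mathbf w,\bar{\mathbf x}_n^\parallel\rangle=\text{const}+\frac1n\sum_{i\le n}c_ix_i+O(1/N),\qquad c_i=s+s'h_n(h_i-\bar h_n).\tag{12}$$

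The chain is reversible, so $\mathbb E_{n,1}x_i-\mathbb E_{n,0}x_i=(1-p-q)^{n-i}$. The $c_i$ are bounded and $n>N/2$. Summing the geometric series gives the first inequality.

On idle positions $c_i$ takes two values $c^\pm$. Because $h_n\ne0$ and the idle heights differ, $|c^+-c^-|\ge c|s'|$. Also $|s|\le|c^+|+C|s'|$. Hence $\max|c^\pm|\ge c$. Let $O$ be the set of odd $i\le N/2-1$. It contains at least $N/10$ idle positions of each kind, so $\sum_{i\in O}c_i^2\ge cN$.

Condition on all symbols outside $O$, which include $x_n$. The symbols in $O$ are then independent, and each takes both values with probability at least $c$. Let $(x_i')_{i\in O}$ be a conditionally independent copy, and let $\epsilon_i$ be independent uniform signs. For any constant $z$, with conditional expectations throughout,

$$2\,\mathbb E\Big|\sum_{i\in O}c_ix_i-z\Big|\ \ge\ \mathbb E\Big|\sum_{i\in O}c_i\epsilon_i|x_i-x_i'|\Big|\ \ge\ c\,\mathbb E\Big|\sum_{i\in O}c_i\epsilon_i\Big|\ \ge\ c\sqrt N .$$

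The three steps are symmetrization, Jensen's inequality, and Khintchine's inequality $\mathbb E|\sum c_i\epsilon_i|\ge(\sum c_i^2/2)^{1/2}$. For large $N$, this and (12) give the second inequality. ∎

Define $\mathcal E_0=\sum\mathbb E_{n,x}|\langle\mathbf v_j,\mathbf y_n^\parallel\rangle|$, where the sum runs over the contacts $(n,x,j)$ of all $t$ copies.

**Lemma 4.** *For $\boldsymbol\theta$ near $\boldsymbol\theta^\circ$,*
$$\sum_{n\text{ active}}\sum_x\mathbb E_{n,x}\,\phi_x\big(g(\mathbf y_n^\parallel)\big)\ge t\Gamma+c\,\mathcal E_0,\qquad\text{and}\qquad\|\mathbf A\|\le CN^{3/2}\mathcal E_0 .$$

*Proof.* Fix one copy of the block and let $\mathcal E'$ be its contribution to $\mathcal E_0$. Put $\mathbf m_{n,x}=\mathbb E_{n,x}\mathbf y_n^\parallel$. By convexity,
$$\mathbb E_{n,x}\phi_x(g(\mathbf y_n^\parallel))\ge\phi_x(g(\mathbf m_{n,x}))+\phi_x'(g(\mathbf m_{n,x}))\big(\mathbb E_{n,x}g(\mathbf y_n^\parallel)-g(\mathbf m_{n,x})\big).$$
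If $(n,x)$ has no contact, then $g$ is affine near $\mathbf p_n^\circ+x\mathbf e^\circ$ and the last term vanishes. At a contact $(n,x,j)$, the function $g$ is locally affine plus $\varepsilon_j|\langle\mathbf v_j,\cdot\rangle|$. By (P2), the last term is then at least

$$c\,\big(\mathbb E_{n,x}|\langle\mathbf v_j,\mathbf y_n^\parallel\rangle|-|\langle\mathbf v_j,\mathbf m_{n,x}\rangle|\big)\ \ge\ 0.\tag{13}$$

By (11), $\mathbf m_{n,1}=\mathbf m_{n,0}+\mathbf e^\parallel+\mathbf A\mathbf d_n$. Apply (P1) to $g$, $\mathbf e^\parallel$ and the positions $\mathbf m_{n,0}$. As all the functions involved are locally Lipschitz,
$$\sum_{n,x}\phi_x(g(\mathbf m_{n,x}))\ge\Gamma+c\sum_{\text{contacts}}|\langle\mathbf v_j,\mathbf m_{n,x}\rangle|-C\sum_n\|\mathbf A\mathbf d_n\| .$$
We may use the same $c$ here and in (13). Adding them shows that the copy contributes at least

$$\Gamma+c\,\mathcal E'-C\sum_n\|\mathbf A\mathbf d_n\|.\tag{14}$$

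Let $a_*=\|\mathbf A^\top\mathbf v_2\|_*+\|\mathbf A^\top\mathbf v_3\|_*$. Lines 2 and 3 both have contacts, and $\mathbb E|Y|\ge\frac12\mathbb E|Y-\mathbb EY|$ for any $Y$. The second inequality of Lemma 3 therefore gives $\mathcal E'\ge c\,a_*/\sqrt N$. Since $\mathbf v_2,\mathbf v_3$ are close to a fixed basis of $\mathbb R^2$, the first inequality gives
$$\|\mathbf A\mathbf d_n\|\le Ca_*/N\le C\mathcal E'/\sqrt N .$$
The sum in (14) has $B$ terms, so for large $N_0$ it is absorbed by half of $c\,\mathcal E'$. Summing over the copies proves the first claim. For the second, $\|\mathbf A\|\le CNa_*\le CN^{3/2}\mathcal E'$. ∎

### B.3 Leaving the plane does not help

We now fix $N,d,m,r$, and constants may depend on them. Asymptotic notation refers to $\boldsymbol\theta\to\boldsymbol\theta^\circ$. Define

$$\nu=\|\mathbf e^\perp\|+\max_n\|\mathbf p_n^\perp\|,\qquad \mathrm{gap}(\mathbf y)=\sum_{k\in\mathcal J}|\langle\mathbf w_k,\mathbf y\rangle|-|\langle\bar{\mathbf w},\mathbf y\rangle|\ \ge0 .$$

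By (11), $\|\mathbf y_n^\perp\|=O(\nu)$. The perpendicular components of $\boldsymbol\alpha,\mathbf w_1,\mathbf w_2,\bar{\mathbf w},\mathbf w_4$ are $o(1)$. Hence (10) becomes
$$\mathrm{out}_n=g(\mathbf y_n^\parallel)+\mathrm{gap}(\mathbf y_n)+o(\nu).$$

Near a point of the plane off line 3, the forms $\langle\mathbf w_k,\cdot\rangle$ with $k\in\mathcal J$ share a sign, so the gap vanishes. Near a contact with line 3, (P2) gives $\phi_x'\ge c$. Dropping the nonnegative idle terms from (1) and applying Lemma 4, we obtain

$$N(L(\boldsymbol\theta)-L_\star)\ge t\Gamma+c\,\mathcal E-o(\nu),\qquad \mathcal E\triangleq\mathcal E_0+\sum_{\text{contacts }(n,x,3)}\mathbb E_{n,x}\,\mathrm{gap}(\mathbf y_n).\tag{15}$$

**Lemma 5.** *For $\boldsymbol\theta$ near $\boldsymbol\theta^\circ$, we have $\nu\le C\mathcal E$.*

*Proof.* There is nothing to prove for $d=2$. Write $\approx$ for equality up to $O(\mathcal E)+o(\nu)$. It suffices to show that $\nu\approx0$.

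Let $n\in\{N-1,N\}$ and consider any input with $x_n=0$. There are finitely many inputs, each of positive probability, so the definition of $\mathcal E$ gives
$$\langle\mathbf v_3,\mathbf y_n^\parallel\rangle\approx0,\qquad \mathrm{gap}(\mathbf y_n)\approx0 .$$
The first relation implies $\langle\bar{\mathbf w},\mathbf y_n\rangle\approx0$. The second then implies $\langle\mathbf w_k,\mathbf y_n\rangle\approx0$ for every $k\in\mathcal J$. By Lemma 4, $\mathbf A\approx\mathbf 0$, so $\mathbf y_n^\parallel\approx\mathbf p_n^\parallel$. The vectors $\mathbf w_k^\perp$ are close to the spanning family $(\mathbf b_k)$, so we can solve for $\mathbf y_n^\perp$. This yields

$$\mathbf y_n^\perp\approx\mathbf M\mathbf p_n^\parallel,\qquad \langle\mathbf v_3,\mathbf p_n^\parallel\rangle\approx0,\tag{16}$$

where the matrix $\mathbf M$ is bounded and depends neither on $n$ nor on the input.

By (11) and (16), $\bar{\mathbf x}_n^\perp\approx\mathbf c_n$ for a vector $\mathbf c_n$ that does not depend on the input. Replacing the attention weights by their values at $\boldsymbol\theta^\circ$ changes $\bar{\mathbf x}_n^\perp$ by $o(\nu)$. Those values are proportional to $\varpi_{n,i}\,\vartheta_n^{x_i}$, where $\varpi_{n,i}>0$ is fixed and $\vartheta_n=\exp(h_n/N)\ne1$. Clearing the softmax denominator gives

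$$\sum_{i\le n}\varpi_{n,i}\,\vartheta_n^{x_i}\big(x_i\mathbf e^\perp+\mathbf p_i^\perp-\mathbf c_n\big)\approx0.\tag{17}$$

Subtracting (17) for two inputs that differ only in $x_i$ gives

$$(\vartheta_n-1)(\mathbf p_i^\perp-\mathbf c_n)+\vartheta_n\mathbf e^\perp\approx0\qquad(i<n).\tag{18}$$

We use these relations in turn.

- Relation (18) with $n=N$ gives $\mathbf p_i^\perp\approx\mathbf p_1^\perp$ for all $i\le N-1$.
- Relation (17) with $n=N-1$ and the all-zero input gives $\mathbf c_{N-1}\approx\mathbf p_1^\perp$.
- Relation (18) with $n=N-1$ then gives $\mathbf e^\perp\approx0$, and with $n=N$ it gives $\mathbf c_N\approx\mathbf p_1^\perp$.
- Relation (17) with $n=N$ and the all-zero input gives $\mathbf p_N^\perp\approx\mathbf p_1^\perp$.

It remains to show that $\mathbf p_1^\perp\approx0$. By (11) and (16), $(\mathbf I+\mathbf D)\mathbf p_1^\perp\approx\mathbf M\mathbf p_n^\parallel$ for both $n=N-1$ and $n=N$. These two positions have heights of opposite signs, so some convex combination $\mathbf s$ of $\mathbf p_{N-1}^\parallel$ and $\mathbf p_N^\parallel$ has height zero. By (16), $\langle\mathbf v_3,\mathbf s\rangle\approx0$. Line 3 of $g^\circ$ is not horizontal, so $\mathbf s\approx0$. Hence $(\mathbf I+\mathbf D)\mathbf p_1^\perp\approx\mathbf M\mathbf s\approx0$. Since $\mathbf I+\mathbf D$ is close to $2\mathbf I$, we conclude that $\mathbf p_1^\perp\approx0$. ∎

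### B.4 Conclusion of the proof

By (15) and Lemma 5, every $\boldsymbol\theta$ near $\boldsymbol\theta^\circ$ satisfies
$$N(L(\boldsymbol\theta)-L_\star)\ge t\Gamma+(c-o(1))\,\mathcal E\ge t\Gamma .$$
So $\boldsymbol\theta^\circ$ is an untied local minimum. Since $\langle\mathbf a,\mathbf e^\circ\rangle>0$, Lemma 1 provides a tied local minimum with the same predictor. This proves part 1.

The logits at $\boldsymbol\theta^\circ$ depend only on $(n,x_n)$. By (P5), each copy of the block contains a position at which $\mathrm{out}_n$ decreases with $x_n$. This proves part 3.

For part 2, the loss value was computed in App. B.1. The untied loss is convex in $(\mathbf a,b)$, so $\boldsymbol\theta^\circ$ minimizes it over these variables. The unigram is one of the competitors, with $\mathbf a=0$. Strict convexity in the logits makes the optimal logits unique, and by part 3 they are not constant. Hence $L(\boldsymbol\theta^\circ)<H(\boldsymbol\pi)$.

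For part 4, the proof used no property of the order of the active positions other than the choice of the last two. Exchanging a spring of type 2 with one of type 3 in any subset of the $t$ copies gives $2^t$ local minima with distinct predictors. ∎

## C Proof of Theorem 2

Let $\boldsymbol\theta$ be an untied local minimum. For scalar or vector functions $F_n$ of $x_1,\dots,x_n$, define
$$\mathcal R(F)=\frac1N\sum_n\mathbb E\big[(\sigma(\mathrm{logit}_n)-\sigma(\ell_{x_n}))\,F_n\big].$$
For scalar $F$, this is the derivative of the loss when the logits move in the direction $F$. Stationarity in $b$ and $\mathbf a$ gives $\mathcal R(1)=0$ and $\mathcal R(\mathbf z)=0$, and hence $\mathcal R(\mathrm{logit})=0$.

It suffices to prove that $\mathcal R(x)=0$, where $x=(x_n)_n$. Indeed, as $\ell_{x_n}=\ell_0+\Delta x_n$, this gives
$$\sum_n\mathbb E\big[(\sigma(\mathrm{logit}_n)-\sigma(\ell_{x_n}))(\mathrm{logit}_n-\ell_{x_n})\big]=0,$$
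and strict monotonicity of $\sigma$ forces $\mathrm{logit}_n=\ell_{x_n}$.

We repeatedly use a standard observation: a parameter that is close enough to $\boldsymbol\theta$ and has the same predictor is again a local minimum, with the same functional $\mathcal R$.

**Case 1: $\mathbf a=0$.** The predictor does not depend on the parameters other than $(\mathbf a,b)$, so $\mathcal R(\mathbf z)=0$ on a neighborhood in those parameters. This expression is affine in $\mathbf W_2$, so its constant term $\mathcal R(\mathbf y)$ vanishes there. The latter is affine in $\mathbf W_O$, so its constant term $\mathcal R(\mathbf x)$ vanishes too. Varying $\mathbf e$ now gives $\mathcal R(x)=0$.

**Case 2: $d>r+3m$.** Choose $\mathbf s\ne0$ in the common kernel of $\mathbf W_1,\mathbf W_Q,\mathbf W_K,\mathbf W_V$. Replacing $\mathbf e$ by $\mathbf e+\epsilon\mathbf s$ adds exactly $\epsilon x_n\mathbf s$ to $\mathbf z_n$. If $\langle\mathbf a,\mathbf s\rangle\ne0$, stationarity in $\epsilon$ gives $\mathcal R(x)=0$. Otherwise the predictor is unchanged. Then $\mathcal R(\mathbf z+\epsilon x\mathbf s)=0$ for all small $\epsilon$, and again $\mathcal R(x)=0$.

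**Case 3: $\mathbf a\ne0$ and $d>2r+4N+4$.** Let $\mathcal X=\mathrm{span}(\mathbf e,\mathbf p_1,\dots,\mathbf p_N)$. Counting dimensions, there is a unit vector $\mathbf s$ with

$$\mathbf W_1\mathbf s=\mathbf W_1\mathbf V\mathbf s=0,\qquad \mathbf s\perp\mathcal X+\mathbf V\mathcal X+\mathbf K\mathcal X+\mathbf K^\top\mathcal X.\tag{19}$$

Replace $\mathbf e$ by $\mathbf e+\epsilon\mathbf s$. The attention scores and the ReLU inputs change by $O(\epsilon^2)$. So $\mathbf z_n$ changes by $\epsilon(x_n\mathbf s+\bar x_n\mathbf V\mathbf s)+O(\epsilon^2)$, where $\bar x_n=\sum_i\mathrm{att}_{n,i}x_i$. Stationarity gives
$$\langle\mathbf a,\mathbf s\rangle\,\mathcal R(x)+\langle\mathbf a,\mathbf V\mathbf s\rangle\,\mathcal R(\bar x)=0 .$$

Replacing $\mathbf W_V$ by $\mathbf W_V(\mathbf I+\epsilon'\mathbf s\mathbf s^\top)$ preserves the predictor, $\bar x$ and (19), and it multiplies the second term by $1+\epsilon'$. Therefore $\langle\mathbf a,\mathbf s\rangle\mathcal R(x)=0$ at every local minimum satisfying (19).

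Finally, replace $\mathbf a$ by $\mathbf a'=\mathbf a+\epsilon''\mathbf s$ and $\mathbf W_2$ by $\mathbf W_2-\epsilon''\mathbf a'\mathbf s^\top\mathbf W_2/\|\mathbf a'\|^2$. This preserves $\mathbf W_2^\top\mathbf a$ and (19). It also preserves the predictor, because $\mathbf s\perp\mathbf y_n$. Hence $(\langle\mathbf a,\mathbf s\rangle+\epsilon'')\mathcal R(x)=0$ for all small $\epsilon''$, and so $\mathcal R(x)=0$.

This proves part 1. For part 2, a tied local minimum with $\mathbf e\ne0$ is an untied local minimum by Lemma 1, and is therefore global. If $\mathbf e=0$, the prediction is the constant $\sigma(b)$, and stationarity in $b$ gives $\sigma(b)=\pi_1$. ∎

## D Proof of Corollary 1

We follow the stability argument of Absil and Kurdyka (2006). The loss is locally Lipschitz and definable in the o-minimal structure $\mathbb R_{\exp}$. We use two facts about such functions. Write $L_t=L(\boldsymbol\theta_t)$.

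- Along any subgradient trajectory, $\frac{d}{ds}L(\boldsymbol\theta(s))=-\|\dot{\boldsymbol\theta}(s)\|^2$ for almost every $s$ (Davis et al., 2020).
- There are a ball around $\boldsymbol\theta_t$ and a continuous increasing function $\varphi$, with $\varphi(0)=0$ and of class $C^1$ away from $0$, with the following property. If $\boldsymbol\theta$ lies in the ball, $L(\boldsymbol\theta)>L_t$ and $\mathbf g\in\partial L(\boldsymbol\theta)$, then $\varphi'(L(\boldsymbol\theta)-L_t)\,\|\mathbf g\|\ge1$ (Bolte et al., 2007).

Shrink the ball so that $L\ge L_t$ on it, and let $\varrho$ be its radius. While a trajectory stays in the ball with $L>L_t$, the two facts give
$$\|\dot{\boldsymbol\theta}\|\le-\frac d{ds}\varphi(L-L_t).$$
If the trajectory reaches the value $L_t$ inside the ball, it stops by the first fact. Its length up to any exit from the ball is therefore at most $\varphi(L(\boldsymbol\theta(0))-L_t)$.

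Consequently, the trajectory never leaves the ball if
$$\|\boldsymbol\theta(0)-\boldsymbol\theta_t\|+\varphi\big(L(\boldsymbol\theta(0))-L_t\big)<\varrho .$$
This condition holds on an open neighborhood of $\boldsymbol\theta_t$, which has positive probability under every nondegenerate Gaussian. Taking $t=\lfloor N/(2B)\rfloor\ge N/(4B)$ gives the last assertion. ∎
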